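# THE COMPUTATIONAL PRICE OF SELECTION BIAS IN POSITIVE AND UNLABELED GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the class is a function of the attributes, biased labeled positives and an unlabeled sample identify the positive distribution without any record of verification. We determine how much computation it takes to use this fact. The positive class is an arbitrary halfspace on $d$ integer attributes bounded by $B$, and the population distribution is arbitrary. With selection records, generation takes polynomial time. Without them, we reach inverse polynomial error in time $(dB)^{O(\sqrt d)}$. Statistical query algorithms need $(B+1)^{\Omega(\sqrt d)}$ resources, even when labeling propensities differ by one percent. The algorithm needs no margin and no bound on the weights of the halfspace. It rests on a counting lemma showing that a halfspace of very small probability is unlikely to contain a few random grid points. To our knowledge, the method also gives the first $2^{o(d)}$ time algorithms for two problems on the Boolean cube under arbitrary distributions: learning a halfspace to optimal error under Massart or Tsybakov noise, and learning an intersection of polynomially many arbitrary halfspaces. Both take time $2^{\widetilde O(\sqrt d)}$, which is optimal for statistical queries up to logarithmic factors in the exponent.

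## 1 INTRODUCTION

Positive and unlabeled (PU) generation aims to sample the distribution $P_+$ of all positives, given labeled positives from $P_l$ and unlabeled objects from the population $P$. If some positives are verified more often than others, then $P_l\ne P_+$. Anonymous (2027) correct this bias with selection records, which reveal the distribution $P_A$ of the objects chosen for verification. The selection probability cancels in the ratio of $P_l$ to $P_A$.

That paper also observes that identification needs no records when the class is a function of the attributes, as it is for the digits in its experiments. In that case $P_+$ is $P$ restricted to the support of $P_l$. This leaves open what the records contribute. We ask whether they save computation, and how much.

The question is already difficult for a linearly separable class. Unknown labeling propensities act as label noise whose rate varies with the object, known as Massart noise. Polynomial time algorithms reach an error close to the *largest* noise rate (Diakonikolas et al., 2019), which need not recover the class. For optimal error under arbitrary distributions, superpolynomial lower bounds are known (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022), while the general algorithms we know of take time exponential in $d$.

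Our algorithm guesses about $\sqrt d$ objects that its current classifier gets wrong and looks for a halfspace that corrects them. So few points are far from determining a halfspace. They nevertheless force any such halfspace to correct a measurable share of the remaining errors, because for independent grid points $z_1,\dots,z_m$,

$$\Pr\{\text{some halfspace of probability at most }\tau\text{ contains }z_1,\dots,z_m\}\le(2mB+1)^d\,m!\,\tau^m .$$

The guess costs $\exp\widetilde O(m)$ trials and measuring the correction costs $\exp\widetilde O(d/m)$ samples. The two balance at $m\approx\sqrt d$. The guessing strategy follows Patel & Vempala (2026), who learn polyhedra with a margin from correct labels. The inequality above removes the margin, and a cutting plane search removes the need for correct labels.

**Contributions.** Theorem 3 learns arbitrary halfspaces on a grid to optimal error under Massart or Tsybakov noise in subexponential time. Theorem 4 applies it to PU generation without records and permits false labels. Theorem 6 gives a matching statistical query lower bound, so the polynomial time available with records is a saving of $B^{\Theta(\sqrt d)}$ in that model when $B\ge d$. Theorem 7 extends recovery to intersections of halfspaces, where the bound appears to be new even with fully labeled data.

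## 2 SETTING AND IDENTIFICATION

### 2.1 POPULATION, LABELS AND RECORDS

Fix integers $d\ge2$ and $B\ge1$. Attributes lie in

$$\mathcal X=\{x\in\mathbb Z^d:\ x_1=1,\ |x_j|\le B\text{ for all }j\},$$

where the constant coordinate supplies an intercept. For $w\in\mathbb R^d$, let $h_w(x)=1$ if $w\cdot x>0$ and $h_w(x)=-1$ otherwise. Unless stated otherwise, the class is $h_\star=h_{w_\star}$ for an arbitrary $w_\star$. Write $Y=\mathbf 1\{h_\star(X)=1\}$, $\alpha=P(Y=1)$ and $P_+=P(\cdot\mid Y=1)$. No condition is placed on the shape of $P$.

In the model of Anonymous (2027), negatives are never labeled and a positive is labeled with propensity $e(x)$. The labeled positives then have density ratio

$$r_l=\frac{\mathrm dP_l}{\mathrm dP}=\frac{Ye}{\mathbb E[Ye]}\ \ge\ Ye .$$

Records supply samples from $P_A=vP/\mathbb Ev$, where $v(x)$ is the selection probability. Shared selection and constant reporting mean that $e$ is a constant multiple of $v$.

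### 2.2 IDENTIFICATION AND COST

Without records we observe only $P$ and $P_l$. We use a quantitative form of the condition that identifies the class.

**Assumption 1** (Separated labeling)**.** For known $\lambda\in(0,1/2]$ and $t\in[\lambda,1/\lambda]$, we have $\alpha\ge\lambda$, $r_l\ge t+\lambda$ on positives and $r_l\le t-\lambda$ on negatives.

If $\alpha\ge\lambda$, the model above satisfies this with $t=\lambda$ for every propensity $e\ge2\lambda$, however irregular. The assumption also allows negatives to be labeled by mistake, at a lower rate than positives.

Time counts samples and real arithmetic operations, including square roots and random draws. For $0<\varepsilon\le1/2$, our bounds use

$$\mathsf T(\varepsilon)=\varepsilon^{-1}\exp\sqrt{d\,\log(dB)\,\log(1/\varepsilon)} .$$

Thus $\mathsf T(\varepsilon)=(dB)^{O(\sqrt d)}$ when $\varepsilon$ is inverse polynomial in $dB$. All unspecified constants are universal. Appendix A lists the notation.

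## 3 ESTIMATION AND GENERATION

We first show what a few guessed points imply, then recover the class, and finally use it to filter a base generator. Appendix B contains the proofs.

### 3.1 A FEW POINTS FORCE A LARGE HALFSPACE

**Lemma 2** (Small samples are not isolated)**.** *Let $z_1,\dots,z_m$ be independent draws from any distribution $\nu$ on $\{-B,\dots,B\}^d$, and put*

$$\tau=\frac1{2m}(2mB+1)^{-d/m}.\tag{1}$$

*With probability at least $1/2$, every $w\in\mathbb R^d$ with $w\cdot z_i>0$ for all $i$ satisfies $\nu\{z:w\cdot z>0\}>\tau$.*

A union bound over halfspaces would not suffice, since the Boolean cube alone has $2^{\Theta(d^2)}$ of them. The proof counts the possible values of $z_1+\dots+z_m$ instead.

### 3.2 ERROR IN THE RECOVERED CLASS

The next result concerns any noisy label whose Bayes classifier is a halfspace.

**Theorem 3** (Halfspace recovery under variable noise)**.** *There is a constant $C$ with the following property. Let $(X,y)\in\mathcal X\times\{-1,1\}$ have marginal $D$ and regression function $g(x)=\mathbb E[y\mid X=x]$. Let $P$ be a distribution with $D\ge\kappa P$, and suppose that*

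$$g\,h_\star\ge0,\qquad D(|g|<\beta)\le\{\kappa/\mathsf T(\varepsilon)\}^{C}$$

*for known $\beta,\kappa\in(0,1]$. From samples of $(X,y)$ and of $P$, Algorithm 1 runs in time $\{\mathsf T(\varepsilon)/(\beta\kappa)\}^{O(1)}$ and returns, with probability at least $9/10$, a classifier $h$ with $P(h\ne h_\star)\le\varepsilon$.*

For ordinary classification, take $P=D$ and $\kappa=1$. The error of $h$ is then within $\varepsilon$ of the Bayes error.

- **Massart noise.** If each label is flipped with a probability $\eta(x)\le\eta<1/2$, take $\beta=1-2\eta$.
- **Tsybakov noise.** If $D(|g|\le u)\le Ku^{a}$ for all $u$, with $K\ge1$, take $\beta=\{K\mathsf T(\varepsilon)^C\}^{-1/a}$.

On the Boolean cube, with fixed noise parameters, both take time

$$\varepsilon^{-O(1)}\exp O\big(\sqrt{d\log d\,\log(1/\varepsilon)}\big).$$

Each candidate halfspace that corrects the guessed points has one of two uses. If it beats the current classifier where the two disagree, the classifier improves. Otherwise the labels on that region give a linear inequality that separates the candidate from $w_\star$. The second outcome can occur only polynomially many times in a row.

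### 3.3 GENERATION

**Theorem 4** (Positive distribution recovery without records)**.** *Under Assumption 1, an algorithm using only samples from $P_l$ and $P$ runs in time $\mathsf T(\varepsilon\lambda)^{O(1)}$ and returns, with probability at least $9/10$, a classifier $h$ such that*

$$\mathrm{TV}\{P(\cdot\mid h=1),P_+\}\le\varepsilon,\qquad P(h=1)\ge\lambda/2 .$$

To generate, draw from a base generator for $P$ until $h=1$. This takes at most $2/\lambda$ draws on average.

## 4 COMPARISONS AND LIMITS

We now compare this cost with the cost given records, and ask whether it can be improved or extended. Table 1 summarizes the answers, which are proved in Appendices C and D.

Table 1: Cost of generation for $B\ge d$, $\lambda=1/4$ and $\varepsilon=(dB)^{-4}$. Lower bounds concern statistical query algorithms.

| Positive class | With records | Without records |
|---|---|---|
| One halfspace | polynomial | $B^{\Theta(\sqrt d)}$ |
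| Intersection of polynomially many halfspaces | $B^{O(\sqrt d)}$ | $B^{\Theta(\sqrt d)}$ |
| Complement of a hyperplane | polynomial | $B^{\Omega(d)}$ |

### 4.1 RQ1: WHAT DOES GENERATION COST WITH RECORDS?

**Proposition 5** (Recovery with records)**.** *Assume shared selection, constant reporting, $\alpha\ge\lambda$ and $v\ge\lambda$. With samples from $P_l$ and $P_A$, the conclusion of Theorem 4 holds in time polynomial in $d$, $\log B$, $1/\varepsilon$ and $1/\lambda$.*

The reason is that $P_l$ is an unbiased sample of the positives *within* $P_A$. Given this observation, the result is in essence due to Blum et al. (1998) and Denis (1998). We include a short proof for completeness.

### 4.2 RQ2: CAN THE SQUARE ROOT BE IMPROVED?

A statistical query with tolerance $\sigma$ submits a function $q:\mathcal X\to[-1,1]$ and receives any number within $\sigma$ of $\mathbb E_{P_l}q$ (Kearns, 1998). We also let the algorithm know $P$ exactly and compute without limit. The algorithm of Theorem 4 uses $P_l$ only through such queries, with tolerance $\mathsf T(\varepsilon\lambda)^{-O(1)}$.

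**Theorem 6** (Lower bounds)**.** *Let $d$ be sufficiently large and $1/(dB)\le\delta\le1/8$. In each case below there is a family of models with a common $P$, with $\alpha\ge1/2$, no false labels and $1-2\delta\le e\le1$, on which no algorithm making at most $1/\sigma$ queries of tolerance $\sigma$ guarantees $\mathrm{TV}(\widehat Q,P_+)\le\varepsilon$ with probability $1/2$.*

*(a) The class is a halfspace, $\sigma=(B+1)^{-\sqrt d/16}$ and $\varepsilon=\delta/(1000\sqrt{dB^3})$.*

*(b) The class is the complement of a hyperplane, $\sigma=(B+1)^{-d/16}$ and $\varepsilon=\delta/\{88d(B+1)^3\}$.*

*Part (a) also holds for learning a halfspace to disagreement $\varepsilon/2$ under Massart noise of rate at most $2\delta$.*

For $B\ge d$ and the accuracy in Table 1, Theorems 4 and 6 agree up to a constant factor in the exponent. On the Boolean cube they agree up to a factor $\log d$ in the exponent.

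The hard models can also be read as having $v\equiv1$ and a reporting probability $e(x)$ that varies slightly. Records then carry no information. Proposition B.10 of Anonymous (2027) bounds the bias from such variation by $O(\delta)$. Theorem 6 shows that reducing this bias by a polynomial factor can cost as much as having no records.

### 4.3 RQ3: DOES RECOVERY EXTEND BEYOND ONE HALFSPACE?

By Theorem 6(b), it does not extend to a union of two halfspaces. It does extend to intersections when the labeled positives are correct.

**Theorem 7** (Intersections of halfspaces)**.** *Let the positive class be an intersection of $k$ arbitrary halfspaces. Suppose that negatives are never labeled, $e\ge\lambda$ and $\alpha\ge\lambda$. Then the conclusion of Theorem 4 holds without records in time $\mathsf T(\varepsilon\lambda/k)^{O(1)}$.*

Fully labeled data are the case $e\equiv1$. There we take $\lambda=\varepsilon/2$, and predict the negative class everywhere if positives are rarer than that. Intersections of $k$ halfspaces on $\{0,1\}^d$ are therefore PAC learnable under every distribution in time

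$$(k/\varepsilon)^{O(1)}\exp O\big(\sqrt{d\log d\,\log(k/\varepsilon)}\big).$$

Statistical query learners need $2^{\Omega(\sqrt d)}$ resources already for $k=\sqrt d$ (Klivans & Sherstov, 2007).

## 5 RELATED WORK

**PU learning and selection records.** Bekker et al. (2019) study propensities that depend on the attributes. Kato et al. (2023) use exposure records for classification, and Anonymous (2027) use them for generation. These results are statistical. Kalavasis et al. (2026) study the computational side of generation from positive examples. Our question is the cost of unknown selection under an arbitrary population.

**Halfspaces under noise.** Constant noise rates are tractable (Cohen, 1997; Blum et al., 1998). Under Massart noise, polynomial time gives error $\eta+\varepsilon$ (Diakonikolas et al., 2019; Chen et al., 2020). Our test function is the derivative of the leaky linear loss used in those works, and division by $|w\cdot x|$ appears in Chandrasekaran et al. (2024). Efficient learning under Tsybakov noise is known for structured distributions (Diakonikolas et al., 2021).

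The superpolynomial lower bounds of Diakonikolas & Kane (2022), Nasser & Tiegel (2022) and Diakonikolas et al. (2022) hold at constant excess error. Theorem 6 concerns inverse polynomial error, where it matches an algorithm. We borrow their lifting to monomials, together with the second moment argument of Blum et al. (1994).

**Subexponential learning.** Kanade & Thaler (2014) handle one sided errors with an exponent near the square root of the total integer weight, a weight that can be exponential in $d$. Alman et al. (2026) learn functions of $k$ halfspaces from correct labels in time $2^{\sqrt d(\log d)^{O(k)}}$, with no grid assumption. Patel & Vempala (2026) learn intersections with margin $\gamma$ from correct labels, with exponent $O(\sqrt{d\log(1/\gamma)\log k})$. Theirs is the closest result. Halfspaces on the Boolean cube can have margin $2^{-\Theta(d\log d)}$, where that bound is exponential. Lemma 2 replaces the margin by the precision of the data. Its proof is an encoding argument in the spirit of those used for sunflowers (Alweiss et al., 2021).

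## 6 CONCLUSION

For a linearly separable class, selection records add nothing to identification but lower the statistical query cost of generation from $B^{\Theta(\sqrt d)}$ to a polynomial. The upper bound without records is an explicit algorithm. It also gives subexponential learning of noisy halfspaces and of intersections of halfspaces, with no margin or distributional condition.

**Limitations.** The algorithms use a subexponential number of samples as well as subexponential time, and they are not proposed for practical use. The bound is subexponential only when $\log(dB)\log(1/\varepsilon)=o(d)$, so real attributes of unlimited precision are not covered. The lower bounds apply to statistical query algorithms at inverse polynomial error. We do not determine the best exponent at constant error.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $P,P_+,P_l,P_A$ | Population, positives, labeled positives and selected objects. |
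| $\alpha,e,v,r_l$ | Class prior, labeling propensity, selection probability and $\mathrm dP_l/\mathrm dP$. |
| $h_w,h_\star$ | Halfspace classifier with weights $w$, and the true class. |
| $D,y,g$ | Marginal, noisy label and regression function in Theorem 3. |
| $m,\tau$ | Number of guessed points and the probability in (1). |
| $\mathbb B$, $(u)_-$ | Euclidean unit ball, and $\max\{-u,0\}$. |

Since $\mathcal X$ is finite and $x_1=1$, lowering the intercept slightly does not change a halfspace. We therefore assume that the weight vectors defining the true class are orthogonal to no point of $\mathcal X$.

## B CLASS AND DISTRIBUTION RECOVERY

### B.1 SMALL SAMPLES

*Proof of Lemma 2.* Call a set $\{z\in\mathbb R^d:w\cdot z>0\}$ *light* if its $\nu$ probability is at most $\tau$. For each $s\in\mathbb Z^d$ that lies in some light halfspace, fix one such halfspace $H(s)$. For all other $s$, put $H(s)=\emptyset$. These choices depend only on $\nu$.

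Suppose that one light halfspace contains $z_1,\dots,z_m$. For every nonempty index set $I$, it also contains $s_I=\sum_{i\in I}z_i$, so $s_I\in H(s_I)$. A linear function that is positive on a sum is positive on some term. Hence $z_i\in H(s_I)$ for some $i\in I$.

Start with all indices, remove such an $i$, and repeat. This gives a vector $s\in\{-mB,\dots,mB\}^d$ and a permutation $\pi$ with

$$z_{\pi(j)}\in H\Big(s-\sum_{i<j}z_{\pi(i)}\Big),\qquad j=1,\dots,m.\tag{B.1}$$

Now fix $s$ and $\pi$. The $j$th set in (B.1) is determined by the preceding points and has probability at most $\tau$. Thus (B.1) has probability at most $\tau^m$. A union bound gives $(2mB+1)^d\,m!\,\tau^m\le2^{-m}$. □

For an accuracy $\varepsilon\le1/2$, we always take

$$m=\Big\lceil\sqrt{d\log(dB)/\log(1/\varepsilon)}\Big\rceil\tag{B.2}$$

and define $\tau$ by (1). Then $m\le2dB$, so $2mB+1\le(dB)^5$. It follows that

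$$\varepsilon^{-m},\ \ 1/\tau,\ \ m,\ \ d,\ \ \log B\ \le\ \mathsf T(\varepsilon)^{O(1)}.\tag{B.3}$$

### B.2 FINDING A HALFSPACE THAT PASSES A TEST

Let $(X,y)$ have marginal $D$. A *test* assigns to each $w$ a function $\psi_w(x,y)\in[-1,1]$. Write $\bar\psi_w(x)=\mathbb E[\psi_w\mid X=x]$.

**Proposition B.1** (Search)**.** *Let $\omega,\zeta\in(0,1/2)$ and $\rho=\omega/\{C_0d^5\log(dB)\}$ for a large constant $C_0$. Given $z_1,\dots,z_m$ and a test, there is a procedure whose numbers of operations and test evaluations are polynomial in $d$, $m$, $\log B$, $1/\omega$ and $1/\zeta$, with the following guarantee. Suppose that $z_i=h_\star(x_i)x_i$ with $x_i\in\mathcal X$, and that*

$$\mathbb E(\bar\psi_wh_\star)_-\le\rho\zeta/12\quad\text{for every }w.\tag{B.4}$$

*Then, with probability at least $1/2$, it returns $w$ and a set $G$ defined by one quadratic inequality such that*

$$w\cdot z_i>0\text{ for all }i,\qquad D(G^c)\le\omega,\qquad\mathbb E[\psi_wh_w\mathbf 1_G]\ge-\zeta.\tag{B.5}$$

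*Proof.* The polyhedron $\{w:h_\star(x)\,w\cdot x\ge1\text{ for all }x\in\mathcal X\}$ is nonempty and has a vertex, since $\mathcal X$ spans $\mathbb R^d$. By Cramer's rule, the vertex has norm at most $(dB)^{2d}$. Let $\mathcal K$ be the ball of radius $1/(2dB)$ around it. Every $w'\in\mathcal K$ satisfies $h_\star(x)\,w'\cdot x>0$ on $\mathcal X$.

We maintain an ellipsoid $\mathcal E=w_0+M\mathbb B$ containing $\mathcal K$, starting from the ball of radius $2(dB)^{2d}$ at the origin. We use the shallow cut bound (Grötschel et al., 1988, Section 3.3): for $a\ne0$, the set

$$\{w'\in\mathcal E:\ a\cdot(w'-w_0)\ge-\|M^\top a\|/(4d)\}$$

lies in an explicitly computable ellipsoid of volume at most $\exp(-c_0/d)\operatorname{vol}\mathcal E$, where $c_0>0$ is universal. Comparing volumes, fewer than $J=O(d^3\log(dB))$ cuts can all preserve $\mathcal K$. The procedure stops after $J$ iterations in any case.

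*One iteration.* Draw $\xi$ uniformly from $\mathbb B$ and put

$$w=w_0+\frac{M\xi}{4d},\qquad G=\{x:|w\cdot x|>\rho\|M^\top x\|\}.$$

Any $a$ with $a\cdot(w'-w)>0$ for all $w'\in\mathcal K$ gives a shallow cut preserving $\mathcal K$. If $w\cdot z_i\le0$ for some $i$, we cut with $a=z_i$. Otherwise define

$$a=\mathbb E\Big[\psi_w\mathbf 1_G\frac{X}{|w\cdot X|}\Big],\qquad\text{so that}\qquad a\cdot w=\mathbb E[\psi_wh_w\mathbf 1_G].$$

From fresh samples, estimate $a\cdot w$ within $\zeta/4$, and compute $\widehat a$ with $\|M^\top(\widehat a-a)\|\le\zeta/8$. The vectors whose mean is $M^\top a$ have norm at most $1/\rho$. By Chebyshev's inequality, polynomially many samples make all estimates in all iterations accurate with probability at least $3/4$. If the estimate of $a\cdot w$ is at least $-3\zeta/4$, return $(w,G)$; the first and third claims of (B.5) then hold. Otherwise cut with $\widehat a$.

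*The cut is valid.* In the last case, $a\cdot w<-\zeta/2$. For $w'\in\mathcal K\subset\mathcal E$ we have $\|M^{-1}(w'-w)\|\le2$. For $x\in G$, this gives

$$|w'\cdot x|\le|w\cdot x|+2\|M^\top x\|\le3|w\cdot x|/\rho .$$

By (B.4),

$$a\cdot w'=\mathbb E\Big[\bar\psi_wh_\star\mathbf 1_G\frac{|w'\cdot X|}{|w\cdot X|}\Big]\ge-\frac3\rho\cdot\frac{\rho\zeta}{12}=-\frac\zeta4 .$$

Therefore $\widehat a\cdot(w'-w)>\zeta/4-2\zeta/8=0$. When the estimates are accurate, every cut preserves $\mathcal K$, so the procedure returns.

*The set $G$ is large.* Each one dimensional marginal of $\xi$ has density at most $\sqrt d$. Given the past, a fixed $x$ thus lies outside $G$ with probability at most $8d^{3/2}\rho$. By Markov's inequality and a union bound, $D(G^c)>\omega$ occurs in some iteration with probability at most $8Jd^{3/2}\rho/\omega\le1/4$. □

### B.3 THE LEARNING ALGORITHM

Write $\operatorname{err}(h)=\Pr\{h(X)\ne y\}$.

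> **Algorithm 1** Halfspace recovery
>
> **Input:** Samples of $(X,y)$ and of $P$; parameters $\varepsilon,\beta,\kappa$.
> **Output:** A classifier $h$.
>
> Take $m,\tau$ from (B.2) and (1). Set $\omega=\kappa\varepsilon\tau/2$, $\zeta=\beta\omega/4$, $N=\lceil4\varepsilon^{-m}\log(40/\zeta)\rceil$ and $h\equiv1$.
>
> Repeat the following trial until $N$ consecutive trials leave $h$ unchanged, or $h$ has changed more than $1/\zeta$ times.
>
> 1. Draw $x_1,\dots,x_m$ from $P$ and put $z_i=-h(x_i)x_i$.
> 2. Run Proposition B.1 with
> $$\psi_w(x,y)=\tfrac12\{y-\beta h_w(x)\}\,\mathbf 1\{h_w(x)\ne h(x)\}.$$
> 3. If it returns $(w,G)$, let $h'$ equal $h_w$ on $G$ and $h$ elsewhere.
> 4. Estimate $\operatorname{err}(h)-\operatorname{err}(h')$ within $\zeta/2$ from fresh samples. If the estimate is at least $3\zeta/2$, replace $h$ by $h'$.

*Proof of Theorem 3.* First we check (B.4). Since $gh_\star=|g|$,

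$$\bar\psi_wh_\star=\tfrac12(|g|-\beta h_wh_\star)\,\mathbf 1\{h_w\ne h\}\ge-\tfrac\beta2\,\mathbf 1\{|g|<\beta\}.$$

So (B.4) holds when $D(|g|<\beta)\le\rho\omega/24$. By (B.3), the hypothesis of the theorem implies this for a large enough $C$.

Consider a trial at which the error set $F=\{h\ne h_\star\}$ has $P(F)>\varepsilon$. With probability at least $\varepsilon^m$, all the $x_i$ lie in $F$. Given this event, the $z_i=h_\star(x_i)x_i$ are independent, and their law $\nu$ is the image of $P(\cdot\mid F)$ under $x\mapsto h_\star(x)x$. With conditional probability at least $1/4$, the conclusions of Lemma 2 and Proposition B.1 then both hold.

If $x\in F$ and $h_\star(x)\,w\cdot x>0$, then $h_w(x)\ne h(x)$. Lemma 2 therefore gives

$$D(h_w\ne h)\ge\kappa P(h_w\ne h)\ge\kappa\varepsilon\tau=2\omega .$$

The set $R=G\cap\{h_w\ne h\}$ thus has $D(R)\ge\omega$. By (B.5),

$$\operatorname{err}(h)-\operatorname{err}(h')=\mathbb E[y\,h_w\mathbf 1_R]=2\,\mathbb E[\psi_wh_w\mathbf 1_G]+\beta D(R)\ge-2\zeta+\beta\omega=2\zeta .$$

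In summary, while $P(F)>\varepsilon$, each trial proposes a gain of at least $2\zeta$ with probability at least $\varepsilon^m/4$.

There are at most $2N/\zeta$ trials. With $O(\zeta^{-2}\log(N/\zeta))$ samples each, all estimates in step 4 are accurate with probability at least $19/20$. In that event, every proposed gain of at least $2\zeta$ is accepted and every accepted gain is at least $\zeta$. Hence $h$ changes at most $1/\zeta$ times, and the algorithm ends with $N$ consecutive trials that propose no gain of $2\zeta$.

For a classifier with $P(F)>\varepsilon$, such a run has probability at most $(1-\varepsilon^m/4)^N\le\zeta/40$. A union bound over at most $2/\zeta$ classifiers gives a total failure probability of at most $1/10$.

The classifier is a list of at most $2/\zeta$ pairs $(w,G)$, so a test evaluation takes $O(d^2/\zeta)$ operations. The running time follows from (B.3). □

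The pairs $(X,y)$ enter only through averages of bounded functions, to accuracy $\{\beta\kappa/\mathsf T(\varepsilon)\}^{O(1)}$. Statistical queries can replace all of these averages.

### B.4 RECOVERY OF THE POSITIVE DISTRIBUTION

For any classifier with $P(h\ne h_\star)\le\varepsilon\lambda$, we have $P(h=1)\ge\alpha-\varepsilon\lambda\ge\lambda/2$ and

$$\mathrm{TV}\{P(\cdot\mid h=1),P_+\}=1-\frac{P(h=1,\,Y=1)}{\max\{P(h=1),\alpha\}}\le\frac{P(h\ne h_\star)}{\alpha}\le\varepsilon.\tag{B.6}$$

*Proof of Theorem 4.* With probability $1/(1+t)$, draw $X$ from $P_l$ and set $y=1$. Otherwise draw $X$ from $P$ and set $y=-1$. Then

$$D=\frac{P_l+tP}{1+t}\ge\frac\lambda2P,\qquad g=\frac{r_l-t}{r_l+t}.$$

Assumption 1 gives $gh_\star\ge\lambda/(2t+\lambda)\ge\lambda^2/3$. Apply Theorem 3 with accuracy $\varepsilon\lambda$, $\kappa=\lambda/2$ and $\beta=\lambda^2/3$, and then use (B.6). □

## C SELECTION RECORDS AND INTERSECTIONS

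### C.1 RECOVERY WITH RECORDS

*Proof of Proposition 5.* Put $\alpha_A=P_A(Y=1)$. The assumptions give

$$\alpha_AP_l=YP_A,\qquad P_A\ge\lambda P,\qquad\alpha_A\ge\lambda^2 .$$

Let $\zeta=\omega=1/\lceil12/(\varepsilon\lambda^4)\rceil$. Draw $X$ from $D=(P_l+P_A)/2$, and let $y$ record which source was used. For each $\widehat\alpha\in\{\zeta,2\zeta,\dots,1\}$, run Proposition B.1 five times with no guessed points and with the test

$$\psi_w=\begin{cases}\widehat\alpha,&X\text{ drawn from }P_l,\\ -\mathbf 1\{h_w(X)=1\},&X\text{ drawn from }P_A.\end{cases}$$

As measures,

$$\bar\psi_wD=\tfrac14(h_\star-h_w)P_A+\tfrac12(\widehat\alpha-\alpha_A)P_l .$$

One value of $\widehat\alpha$ lies in $[\alpha_A,\alpha_A+\zeta]$. For it, $\bar\psi_wh_\star\ge0$, so (B.4) holds. With probability at least $31/32$, one of its runs satisfies (B.5). That run has $P_A(G\cap\{h_w\ne h_\star\})\le3\zeta$ and $P_A(G^c)\le2\zeta$, so $P_A(h_w\ne h_\star)\le5\zeta$.

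To select among the outputs, use $\mathcal R(h)=2P_l(h=-1)+P_A(h=1)$. We have

$$\mathcal R(h)-\mathcal R(h_\star)=(2-\alpha_A)P_l(h=-1)+P_A(h=1,\,Y=0),$$

which lies between $P_A(h\ne h_\star)$ and $2\lambda^{-2}P_A(h\ne h_\star)$. Estimate $\mathcal R$ for all outputs within $\zeta$, with failure probability at most $1/20$, and take the minimizer $h$. Then $P(h\ne h_\star)\le12\zeta/\lambda^3\le\varepsilon\lambda$, and (B.6) applies. □

On a finite set, the complement of a hyperplane is a halfspace in the monomials of degree at most two. Proposition 5 therefore also gives the polynomial entry in the last row of Table 1.

### C.2 INTERSECTIONS OF HALFSPACES

*Proof of Theorem 7.* Write the positive class as $\{x:w_j\cdot x>0\text{ for all }j\le k\}$. Put $\varepsilon_1=\varepsilon\lambda/2$ and $\varepsilon_2=\varepsilon_1/k$. Choose $m,\tau$ for accuracy $\varepsilon_2$, and let $N=\lceil40/(\tau\varepsilon_2^{m+1})\rceil$ and $\varepsilon_3=\lambda\varepsilon_1/N$.

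Draw a sample $L$ of $O((d/\varepsilon_3)\log(d/\varepsilon_3))$ labeled positives. With probability at least $19/20$, it meets every halfspace of $P_l$ probability above $\varepsilon_3$ (Haussler & Welzl, 1987).

Start with the accepted set $S=\mathcal X$ and perform $N$ trials. In each, draw $x_1,\dots,x_m$ from $P$ and solve the linear program

$$w\cdot x\ge0\quad(x\in L),\qquad w\cdot x_i\le-1\quad(i\le m).$$

If it has a solution $w$, remove $\{x:w\cdot x<0\}$ from $S$.

Every removed halfspace misses $L$. Since $YP\le P_l/\lambda$, the positives removed in all trials have total $P$ probability at most $N\varepsilon_3/\lambda=\varepsilon_1$.

Let $\Phi=P(S\cap\{Y=0\})$, which never increases. If $\Phi>\varepsilon_1$, then $F=S\cap\{w_j\cdot x<0\}$ has $P(F)>\varepsilon_2$ for some $j$. With probability at least $\varepsilon_2^m$, all the $x_i$ lie in $F$, and a multiple of $w_j$ is then feasible. Apply Lemma 2 to the points $-x_i$. With conditional probability at least $1/2$, every feasible $w$ removes at least a fraction $\tau$ of the probability of $F$.

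Thus each trial with $\Phi>\varepsilon_1$ lowers $\Phi$ by at least $\tau\varepsilon_2^{m+1}/2$ in conditional expectation. The total decrease is at most one, so

$$\Pr(\Phi>\varepsilon_1\text{ after }N\text{ trials})\le\frac{2}{N\tau\varepsilon_2^{m+1}}\le\frac1{20}.$$

With probability at least $9/10$, the final $S$ therefore misclassifies at most $2\varepsilon_1=\varepsilon\lambda$ of $P$. Equations (B.3) and (B.6) complete the proof. □

## D LOWER BOUNDS

We hide a thin negative class by adjusting the labeling propensities of the positives slightly.

### D.1 CONSTRUCTION

Fix integers $p\ge1$ and $b\ge2$, and let $W=\lceil10b^2/\delta\rceil$. Let $u$ be uniform on $\{0,\dots,b-1\}^p$. This law is the population $P$, and $\mathbb E$ denotes expectation over $u$.

For a secret $s\in\{1,\dots,W\}^p$, let $n_s$ be a most likely value of $s\cdot u$. The negatives are the points with $s\cdot u=n_s$. Their probability $\pi_s$ satisfies

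$$\pi_0:=\frac1{pbW}\le\pi_s\le\frac12 .$$

Write $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer, and define

$$\Omega=\{\xi\in\mathbb R/\mathbb Z:\ \|j\xi\|_{\mathbb T}\ge\delta/(4b)\text{ for }1\le j<b\},\qquad\varphi(n)=\frac1{|\Omega|}\int_\Omega\exp(2\pi\mathrm in\xi)\,\mathrm d\xi .$$

The set $\Omega$ is symmetric and its complement has measure at most $\delta/2$. Hence $\varphi$ is real and $\varphi(0)=1$. For an integer $n\ne0$, the integral over the whole circle vanishes, so $|\varphi(n)|\le(\delta/2)/(1-\delta/2)\le\delta$.

Put $\varphi_s(u)=\varphi(s\cdot u-n_s)$, and label a positive with propensity

$$e=\frac{1-\varphi_s}{1+\delta}\in[1-2\delta,1].$$

Since $\varphi_s=1$ on negatives, everywhere on the population we have

$$Ye=\frac{1-\varphi_s}{1+\delta},\qquad P_l=\frac{1-\varphi_s}{1-\mathbb E\varphi_s}\,P.\tag{D.1}$$

**Lemma D.1** (Small correlations)**.** *If $s$ is uniform, then every fixed function $q$ with $|q|\le1$ satisfies*

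$$\mathbb E_s\big(\mathbb E[q\varphi_s]\big)^2\le b^{-p/2}.$$

*Proof.* For $\xi\in\Omega$ and $0<|j|<b$, summing a geometric series gives

$$|\mathbb E_s\exp(2\pi\mathrm i\xi js_1)|\le\frac1{2W\|j\xi\|_{\mathbb T}}\le\frac1{5b}.$$

Let $u'$ be an independent copy of $u$. Expanding the square and using independence of the coordinates,

$$\mathbb E_s\big|\mathbb E[q(u)\exp(2\pi\mathrm i\xi\,s\cdot u)]\big|^2\le\mathbb E_{u,u'}\prod_{i=1}^p\big|\mathbb E_s\exp\{2\pi\mathrm i\xi s_i(u_i-u_i')\}\big|\le\Big(\frac1b+\frac1{5b}\Big)^p.$$

The last quantity is at most $b^{-p/2}$, because $6/5\le\sqrt b$. For each $s$ and $\xi$, the shift $n_s$ contributes only a factor of modulus one. Jensen's inequality over $\xi\in\Omega$ finishes the proof. □

### D.2 QUERIES AND OUTPUT

*Proof of Theorem 6.* For part (a), take $b=\lfloor\sqrt B\rfloor+1$ and the largest $p$ with $\binom{p+2}2\le d$. Represent $u$ by its monomials of degree at most two, padded with zeros. This vector lies in $\mathcal X$, and the positive class $\{(s\cdot u-n_s)^2>1/2\}$ is a halfspace. We have $B+1\le b^2\le4B$ and, for large $d$, $\sqrt d\le p\le\sqrt{2d}$.

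For part (b), take $b=B+1$ and $p=d-1$, and represent $u$ by $(1,u)$.

Since $W\le11b^2/\delta$, the stated values of $\sigma$ and $\varepsilon$ satisfy in both cases

$$b^{-p/2}\le\sigma^4,\qquad\varepsilon\le\pi_0/8 .$$

Let the oracle answer a query $q$ with $\mathbb Eq$ whenever that answer is permitted, and truthfully otherwise. Fix the random bits of the algorithm. Let $q_1,q_2,\dots$ be its queries and $\widehat Q$ its output when every query $q$ is answered by $\mathbb Eq$. These do not depend on $s$. Draw $s$ uniformly.

*The queries.* If $|\mathbb E\varphi_s|\le\sigma/4$ and $|\mathbb E[q_j\varphi_s]|\le\sigma/4$, then (D.1) gives $|\mathbb E_{P_l}q_j-\mathbb Eq_j|\le\sigma$. By Lemma D.1 and Markov's inequality, the actual run thus returns $\widehat Q$ except with probability at most

$$(1/\sigma+1)\cdot16\sigma^2\le32\sigma .$$

*The output.* Define $q=\frac12\min\{\widehat Q/P,2\}$ on the support of $P$, and let $r=Y/\alpha\le2$ be the density of $P_+$. If $\mathrm{TV}(\widehat Q,P_+)\le\varepsilon$, then $\mathbb E|2q-r|\le2\varepsilon$. Also $\mathbb E[r\varphi_s]=(\mathbb E\varphi_s-\pi_s)/\alpha$. Therefore

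$$2|\mathbb E[q\varphi_s]|+|\mathbb E\varphi_s|\ge\pi_s-2\varepsilon\ge3\pi_0/4 .$$

One of the two correlations is then at least $\pi_0/4$ in absolute value. By Lemma D.1, this has probability at most $32\sigma^4/\pi_0^2$.

Averaging over the random bits, the success probability for some $s$ is at most

$$32\sigma+32\sigma^4/\pi_0^2 .$$

Since $\delta\ge1/(dB)$, we have $1/\pi_0\le(dB)^{O(1)}$. The bound thus tends to zero as $d\to\infty$, uniformly in $B$ and $\delta$. This proves (a) and (b).

*Massart noise.* In the construction for (a), set $y=1$ with probability $(1-\varphi_s)/(1+\delta)$. The noise rate is zero on negatives and at most $2\delta$ on positives. Compare this law with the one in which $y=1$ with probability $1/(1+\delta)$, independently of $u$. For a query $q(u,y)$, the two expectations differ by at most $2|\mathbb E[q'\varphi_s]|$, where $q'=\{q(\cdot,1)-q(\cdot,-1)\}/2$. The argument for the queries therefore applies with answers taken from the comparison law. A classifier with disagreement at most $\varepsilon/2$ yields, by (B.6), a distribution within $\varepsilon$ of $P_+$. The argument for the output then applies unchanged. □
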